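# Maximin Testing of Invariant Functionals for Two-Sample Problems: the Critical Exponent 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two samples of comparable size from continuous distributions on the line, we test $P=Q$ against all pairs with $\int h(F_Q)\,dP>\rho$, where $h$ is continuous and centred. The Gaussian power bound of the local theory is attained uniformly over these alternatives if $h$ is Hölder continuous with exponent $s>2/5$. For the Weierstrass functions with $s\le 2/5$, no test attains it. For these functions we find the exact asymptotic maximin power, with separation rate $n^{-5s/4}$. The method also gives the sharp constant for closeness testing in the $\mathcal A_k$ distance, when the distance is fixed and $k\to\infty$.

## Introduction

Let $X_1,\dots,X_{n_1}\sim P$ and $Y_1,\dots,Y_{n_2}\sim Q$ be independent, where $P$ and $Q$ are arbitrary continuous distributions on $\mathbb R$. Put $n=n_1+n_2$, assume $n_2/n\to d\in(0,1)$, and write $v=d(1-d)$. A continuous score function $h\neq0$ on $[0,1]$ with $\int_0^1h=0$ defines the invariant functional
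$$k(P\otimes Q)=\int h(F_Q)\,dP .$$
At a fixed level $\alpha\in(0,1)$ we consider the testing problem
$$H=\{P=Q\}\quad\text{against}\quad\{k(P\otimes Q)>\rho\}.$$

Ostrovski [10], building on Janssen [8], treats such problems locally. He shows that $k$ is differentiable when $h$ has a bounded derivative (Beispiel 2.9), and that tests based on the canonical gradient are asymptotically maximin (Satz 3.29). For the Wilcoxon functional and the hypothesis $H$, he shows that ranks remove the unknown foot point at no cost (Beispiel 5.7). The optimal power at $k=\vartheta/\sqrt n$ is $\Phi(\vartheta/\sigma-u_{1-\alpha})$, where $\sigma^2=\int_0^1h^2/v$ and $u_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

In this theory the alternatives run along a fixed $L_2$-differentiable curve, and the infimum over curves is taken after the limit in $n$. We ask how far the optimality extends when the infimum is taken first. Let
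$$\beta_n(\rho)=\sup_\varphi\ \inf\{E_{P,Q}\,\varphi:\ k(P\otimes Q)>\rho\},$$
where $\varphi$ runs over all randomized level $\alpha$ tests of $H$. The property in question is
$$\lim_{n\to\infty}\beta_n(\vartheta/\sqrt n)=\Phi(\vartheta/\sigma-u_{1-\alpha})\quad\text{for all }\vartheta>0.\tag{E}$$

Section 1 reduces the problem to ranks. Section 2 studies the test statistics. Besides a linear rank statistic we need the statistic $V$, the lag-one minus the lag-two autocorrelation sum of the ordered sample labels.

Section 3 treats the likelihood ratio of the ranks. An exact formula for its second moment shows that the ranks are asymptotically uniform whenever $\|F_P-F_Q\|_\infty=o(n^{-5/4})$. For periodic alternatives at the scale $n^{-5/4}$, it gives local asymptotic normality with $V$ as central sequence.

Section 4 contains the main results. Property (E) forces the upper Darboux sums of $h$ on $K$ equal intervals to be $o(K^{-2/5})$. For $h$ that is Hölder continuous with exponent $2/5$, this condition is also sufficient (Theorem 4.5). For the Weierstrass function of each exponent $s\in(0,1)$ we determine the asymptotic maximin power exactly, including the critical case $s=2/5$ (Theorem 4.6). Our upper bounds on power apply a fortiori to the larger hypotheses $\{k=0\}$ and $\{k\le0\}$ of [10]. The attainability results concern $H$ only.

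Section 5 gives examples and an application to the closest earlier work, by Diakonikolas, Kane and Nikishkin [3]. They proved that testing $P=Q$ against a discrepancy $\varepsilon$ on $M$ intervals needs $\Theta(\max\{M^{4/5}\varepsilon^{-6/5},M^{1/2}\varepsilon^{-2}\})$ observations. The scale $n^{5/4}$, the reduction to ranks by Ramsey's theorem, and the combination of a runs statistic with tests on coarser scales all come from that paper. Its bounds hold up to unspecified constants. For fixed $\varepsilon$ and $M\to\infty$ we find the sharp constant, and show that the runs statistic does not attain it.

## 1 Foundations

This section recalls the local result and fixes a normal form for $(P,Q)$. Constants $C,c>0$ may depend on $d$ and $h$, but not on $n$, $P$ or $Q$. We write $\|\cdot\|_p$ for $L_p$ norms, taken over $\mathbb R$ for functions. For score functions we put $\|g\|=(\int_0^1g^2)^{1/2}$. The variable $U$ is uniform on $[0,1]$.

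**Remark 1.1 (local theory).** Let $t\mapsto P_t\otimes Q_t$ be an $L_2$-differentiable curve with tangents $g_1,g_2$ and $P_0=Q_0$. We have $k(P_t\otimes Q_t)=\int h(F_{Q_t})\,d(P_t-Q_t)$. The integrand converges uniformly, and $(P_t-Q_t)/t\to(g_1-g_2)P_0$ in total variation. So for every continuous $h$, the functional is differentiable on $H$ with canonical gradient $h(F_{P_0}(x))-h(F_{P_0}(y))$.

Along each such curve, the linear rank test with score function $h$ has limiting power $\Phi(\vartheta/\sigma-u_{1-\alpha})$ at $k\sim\vartheta/\sqrt n$, cf. [5]. Thus the smoothness of $h$ plays no role in the local theory on $H$.

**Definition 1.2 (standard form).** Apply the distribution function of $(1-d)P+d\,Q$ to all observations. This changes neither $k$ nor the law of the ranks. The resulting pair is said to be in *standard form*. For it we put
$$\Delta=F_P-F_Q,\qquad f=\sqrt v\,\Delta'.$$
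Both functions vanish outside $[0,1]$, and $|f|\le C$. On $[0,1]$ the densities of $P$ and $Q$ are $1+d\cdot\Delta'$ and $1-(1-d)\Delta'$.

**Definition 1.3 (words).** Give each $X$ the label $\sqrt{d/(1-d)}$ and each $Y$ the label $-\sqrt{(1-d)/d}$. The *word* $(\xi_1,\xi_2,\dots)$ lists the labels in increasing order of the observations. A *rank test* is a test that depends only on the word.

A *labelled point* is drawn from $P$ with probability $1-d$, and from $Q$ otherwise. Its label satisfies $E\xi=0$ and $E\xi^2=1$. In standard form its position is uniform, and its label has conditional mean $f(u)$ at position $u$. The *Poisson word* of intensity $m$ is the word of a Poisson$(m)$ number of independent labelled points.

**Remark 1.4 (change of sampling scheme).** The numbers of labelled points of the two kinds have a law that does not depend on $(P,Q)$, and surplus labels can be deleted at random. Hence the word with sizes $(n_1,n_2)$ can be generated from a Poisson word of intensity $\max\{n_1/(1-d),n_2/d\}+n^{2/3}$. It also generates a Poisson word of intensity
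$$m_n=\min\{n_1/(1-d),\,n_2/d\}-n^{2/3}\sim n.$$
Both randomizations are independent of $(P,Q)$, and their total variation errors tend to zero uniformly.

Let $\|P-Q\|_{\mathcal A_M}$ be the supremum of $\sum_i|P(I_i)-Q(I_i)|$ over partitions of $\mathbb R$ into $M$ intervals. The next argument is adapted from [3].

**Lemma 1.5 (reduction to ranks).** *The supremum defining $\beta_n(\rho)$ may be restricted to rank tests. The same holds for the alternatives $\|P-Q\|_{\mathcal A_M}>\varepsilon$.*

*Proof.* Let $\varphi$ have level $\alpha$. For distinct positive integers $z_1,\dots,z_n$, let $\bar\varphi(z)$ be the average of $\varphi$ over $\prod_i[z_i,z_i+1]$. Colour each $n$-set of integers by the $n!$ values of $\bar\varphi$ on its orderings, rounded to multiples of $1/N$. Ramsey's theorem gives integers $t_1<\dots<t_N$ on whose distinct $n$-tuples $\bar\varphi$ is within $1/N$ of a function $\psi_N$ of the rank vector. Along a subsequence, $\psi_N\to\psi$.

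Given $(P,Q)$ in standard form, define $(P_N,Q_N)$ by spreading the masses of $((i-1)/N,i/N]$ uniformly over $[t_i,t_i+1]$. The probability that two observations share an interval tends to zero. Therefore $E_{P_N,Q_N}\varphi\to E_{P,Q}\psi$.

In standard form, the distribution functions of $P_N,Q_N$ are the polygonal interpolations of $F_P,F_Q$. So $k$ and the $\mathcal A_M$ distance converge as well. Moreover, $P=Q$ implies $P_N=Q_N$. Thus $\psi$ has level $\alpha$, and its minimal power is at least that of $\varphi$. Finally, average $\psi$ over permutations within the samples. ∎

## 2 Asymptotic behaviour of the test statistics

Throughout this section $(P,Q)$ is in standard form. We observe the Poisson word of intensity $m\ge1$, whose points have positions $U_1<U_2<\cdots$. We use the Mecke formula for expectations, and the Poincaré inequality. The latter states that a square integrable function $F$ of a Poisson process $\Pi$ with intensity measure $\lambda$ satisfies
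$$\operatorname{Var}F(\Pi)\le\int E\big(F(\Pi+\delta_x)-F(\Pi)\big)^2\lambda(dx),$$
cf. [9], Theorems 4.4 and 18.7.

### 2.1 Moments

**Definition 2.1 (test statistics).** Let $g\in C^2(\mathbb R)$ be constant near $-\infty$ and near $+\infty$, with $\|g\|>0$. For $1\le K\le m$, and with $0^0=1$, put
$$S=\sum_i\xi_i\,g(i/m),\qquad V=\sum_i\xi_i\xi_{i+1}-\sum_i\xi_i\xi_{i+2},\qquad T_K=\sum_{i<j}\xi_i\xi_j\Big(1-\frac Km\Big)^{j-i-1}.$$

To describe their means, let $\kappa_K(t)=\frac K2e^{-K|t|}$ and
$$|f|_K^2=\int f\cdot(\kappa_K*f)=\frac1{2\pi}\int|\hat f(\omega)|^2\frac{K^2}{K^2+\omega^2}\,d\omega .$$
We split $\Delta$ into a slow and a fast part,
$$\Delta_1=\kappa_m*\Delta,\qquad\Delta_2=\Delta-\Delta_1 .$$

For bounded Lipschitz $G$ and $K\ge1$,
$$\Big|\int Gf\Big|\le C|f|_K\big(\|G\|_\infty+K^{-1}\|G'\|_\infty\big).\tag{2.1}$$
To see this, multiply $G$ by a fixed cutoff equal to one on $[0,1]$, and apply the Cauchy–Schwarz inequality to the Fourier transforms. Furthermore,
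$$\|\Delta_1'\|_p\le C|f|_m\qquad(1\le p\le2).\tag{2.2}$$
For $p=2$ this follows from Plancherel's identity. For $p=1$, use (2.1) with $G=\kappa_m*\operatorname{sign}\Delta_1'$. Then interpolate.

**Lemma 2.2 (means and variances).** *For all $(P,Q)$,*
$$ET_K=\frac{m^2}K|f|_K^2,\qquad\operatorname{Var}T_K\le C\,\frac mK\,(m+ET_K),$$
$$EV=2vm^3\|\Delta_2\|_2^2,\qquad\operatorname{Var}V\le Cm .$$

*Proof.* The Mecke formula gives
$$ET_K=m^2\iint_{u<w}f(u)f(w)e^{-K(w-u)}du\,dw,$$
$$EV=m^2\iint_{u<w}f(u)f(w)\big(1-m(w-u)\big)e^{-m(w-u)}du\,dw .$$
The first integral is the stated one. For the second, note that $\frac12(1-m|t|)e^{-m|t|}$ has Fourier transform $2m\omega^2/(m^2+\omega^2)^2$, while $\hat\Delta_2=\hat\Delta\,\omega^2/(m^2+\omega^2)$. Inserting a point changes $V$ by a bounded amount, so $\operatorname{Var}V\le Cm$.

Put $q=1-K/m$ and $\Xi_u^-=\sum_{U_i<u}\xi_iq^{N(U_i,u)}$, where $N(\cdot,\cdot)$ counts the points in an open interval. Define $\Xi_u^+$ in the same way from the points to the right of $u$. Inserting the label $\xi$ at $u$ changes $T_K$ by
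$$\xi(\Xi_u^-+\Xi_u^+)-(1-q)\,\Xi_u^-\Xi_u^+ .$$
Since $(1-q)|\Xi_u^-|\le C$, we obtain
$$\operatorname{Var}T_K\le Cm\int_0^1E\big[(\Xi_u^-)^2+(\Xi_u^+)^2\big]du .$$

Continue the Poisson process on $(1,\infty)$ with labels zero. Expanding the square and applying the Mecke formula gives
$$\int_0^\infty E(\Xi_u^-)^2du=\frac{m+2q\,ET_K}{m(1-q^2)}\le\frac{m+2ET_K}K .$$
The term $\Xi_u^+$ is symmetric. ∎

### 2.2 Joint asymptotic distribution

We associate with $(P,Q)$ the two numbers
$$x_m=\frac{\sqrt{mv}}{\|g\|}\int g\Delta',\qquad y_m=\frac{EV}{\sqrt{2m}}=\sqrt2\,v\,m^{5/2}\|\Delta_2\|_2^2 .\tag{2.3}$$

**Theorem 2.3 (joint asymptotic distribution).** *Along every sequence of pairs with $m\to\infty$ and $|f|_m\to0$,*
$$\Big(\frac S{\|g\|\sqrt m}-x_m,\ \frac V{\sqrt{2m}}-y_m\Big)\Rightarrow N(0,I_2).$$

*Proof.* We first replace $S$ by $S^*=\sum_i\xi_ig(U_i)$, whose mean is $\|g\|\sqrt m\,x_m$. Taylor's formula gives
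$$\frac{S-S^*}{\sqrt m}=\frac1m\sum_i\xi_iW_m(U_i)+O_P(m^{-1/2}),\qquad W_m(u)=\sqrt m\,g'(u)\Big(\frac{\#\{i:U_i\le u\}}m-u\Big).$$
The processes $W_m$ converge weakly to a continuous process. They may therefore be replaced by step functions on a fine fixed grid, with arbitrarily small error in probability. By (2.1) and boundedness, $f\to0$ weakly. Hence $m^{-1}\sum_{U_i\in I}\xi_i\to0$ in probability for each interval $I$, and $S-S^*=o_P(\sqrt m)$.

Fix $\ell\ge1$. Cut $[0,1]$ into blocks $[u_b,u_b+\ell/m)$ and discard the remainder. Let $S_b$ be the sum of the labels in block $b$, and let $V_b$ be the statistic $V$ of the word in that block. Then $\operatorname{Var}(S^*-\sum_bg(u_b)S_b)=o(m)$.

Inserting a point changes $V-\sum_bV_b$ by a bounded amount. There is no change if the new point has two neighbours on each side within its block. Since $\int_0^\infty(1+t)e^{-t}dt=2$, the Poincaré inequality gives
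$$\operatorname{Var}\Big(V-\sum_bV_b\Big)\le C(m/\ell+\ell).\tag{2.4}$$

The pairs $(S_b,V_b)$ are independent, and each is bounded by $C$ times a Poisson$(\ell)$ count. The covariance matrix of $(S_b,V_b)$ is a function of $f_b(t)=f(u_b+t/m)$, $0\le t\le\ell$. The probability of each word is an iterated integral of affine functions of $f_b$, and tensor products of bounded weakly convergent sequences converge weakly. So the covariance matrix is bounded and weakly continuous in $f_b$. At $f_b=0$ it equals $\operatorname{diag}(\ell,2\ell+O(1))$.

For $\psi\in C_c^\infty(0,\ell)$, apply (2.1) to $G(u)=\sum_b\pm\psi(m(u-u_b))$ with suitable signs. This gives
$$\frac1m\sum_b\Big|\int f_b\psi\Big|\le C_\psi|f|_m\to0 .$$
Hence all but $o(m)$ of the $f_b$ lie in any given weak neighbourhood of zero.

By Lyapunov's theorem, $m^{-1/2}\sum_b(g(u_b)S_b,V_b)$ is, after centring, asymptotically normal with covariance $\operatorname{diag}(\|g\|^2,2+O(1/\ell))$. Now let $\ell\to\infty$ and use (2.4). ∎

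### 2.3 Tests and their minimal power

We use the $T_K$ in a preliminary test, in the spirit of multiscale chi-square tests [6] and power enhancement [4]. Let $\mathcal K_m=\{m2^{-j}:j\ge0\}\cap[1,m]$. For $A\ge1$, call a pair *$A$-small* if
$$EV\le2A\sqrt m\qquad\text{and}\qquad|f|_K^2\le2A\log(eK)\frac{\sqrt K}m\quad\text{for all }K\in\mathcal K_m .\tag{2.5}$$
Fix $A$ and $g$. Uniformly over $A$-small pairs we have $|f|_m\to0$ and $\|\Delta_2\|_2=O(m^{-5/4})$. By (2.1), also $\|\Delta\|_\infty\to0$, and $x_m,y_m$ are bounded.

**Theorem 2.4 (minimal power).** *Let $m=m_n$, let $\mu>0$, and let $\mathcal G_n$ be sets of alternatives. Suppose that for every $A\ge1$ there are a function $g$ and unit vectors $(\lambda_{n1},\lambda_{n2})$ such that*
$$\lambda_{n1}x_m+\lambda_{n2}y_m\ge\mu-o(1)$$
*uniformly over the $A$-small pairs in $\mathcal G_n$. Then the maximin power of level $\alpha$ tests against $\mathcal G_n$ has limit inferior at least $\Phi(\mu-u_{1-\alpha})$.*

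*Proof.* Generate the Poisson word as in Remark 1.4, and fix $\alpha'<\alpha$. The preliminary test rejects if $V>A\sqrt m$, or if $T_K>A\log(eK)\,m/\sqrt K$ for some $K\in\mathcal K_m$. By Lemma 2.2 and Chebyshev's inequality, its size is at most $C/A^2$. Its power is at least $1-C/A$ at every pair that is not $A$-small.

Reject in addition if
$$\lambda_{n1}\frac S{\|g\|\sqrt m}+\lambda_{n2}\frac V{\sqrt{2m}}>u_{1-\alpha'}.$$
For large $A$, the combined test has level $\alpha$ for all large $n$. Theorem 2.3 applies to every sequence of $A$-small pairs. So the minimal power is at least $\min\{1-C/A,\Phi(\mu-u_{1-\alpha'})\}-o(1)$. Let $A\to\infty$, and then $\alpha'\uparrow\alpha$. ∎

## 3 Local asymptotic normality of the ranks

We now bound the information contained in the word. The word probabilities are iterated integrals of the curve $(F_P,F_Q)$ in the sense of Chen [2]. We rewrite them so that the small function $\Delta$ appears in place of its derivative, which need not be small.

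### 3.1 The second moment of the likelihood ratio

Consider the word of $N$ independent labelled points. Let $\nu_N$ be the second moment under $H$ of its likelihood ratio. Random deletion and Jensen's inequality show that $1\le\nu_N\le\nu_{N+1}$. For $z\ge1$ put
$$J(w)=\sum_{l\ge0}\frac{w^l}{l!^2},\qquad\pi_z(j)=\frac{z^{2j}}{j!^2J(z^2)} .$$
If $p_z$ denotes the Poisson$(z)$ weights, then
$$\pi_z(j)=\frac{p_z(j)^2}{\sum_ip_z(i)^2}\le Cp_z(j).\tag{3.1}$$

In this section $U_1<\dots<U_j$ are the order statistics of $j$ uniform variables, with $U_0=0$ and $U_{j+1}=1$. Primes on random variables denote an independent copy.

**Lemma 3.1 (second moment identity).** *Put $a_i=z\sqrt v\,\Delta(U_i)$ and*
$$w_i=(a_{i+1}-a_i)(a_{i+1}'-a_i'),\qquad e_j=E\prod_{i=0}^jJ(w_i).$$
*Then $\sum_N\pi_z(N)\nu_N=\sum_j\pi_z(j)e_j$.*

*Proof.* Under $H$, the products $\xi_I=\prod_{i\in I}\xi_i$ with $I\subset\{1,\dots,N\}$ form an orthonormal basis. Hence $\nu_N=\sum_I(E\xi_I)^2$, where
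$$E\xi_I=N!\int_{0<u_1<\dots<u_N<1}\prod_{i\in I}f(u_i)\,du .$$
Describe $(N,I)$ by the number $j$ of indices outside $I$, and by the numbers $l_0,\dots,l_j\ge0$ of indices of $I$ in the resulting gaps. Integrating first over the variables in $I$ gives
$$\frac{z^N}{N!}E\xi_I=\frac{z^j}{j!}\,E\prod_{i=0}^j\frac{(a_{i+1}-a_i)^{l_i}}{l_i!}.$$
Square this using the independent copy, and sum over $j,l_0,\dots,l_j$. The series converge absolutely because $\sum_i|w_i|\le Cz^2$. ∎

**Lemma 3.2 (a bilinear form in order statistics).** *Let $a:[0,1]\to[-\eta,\eta]$ be measurable and put $a_i=a(U_i)$. Let $b=(b_0,\dots,b_{j+1})$ be bounded and independent of the $U_i$. Then*
$$\mathcal E(a,b)=\sum_{i=0}^j(a_{i+1}-a_i)(b_{i+1}-b_i)$$
*satisfies*
$$E\,\mathcal E(a,b)^2\le C(j+1)\eta^2\max_iEb_i^2 .\tag{3.2}$$
*If all $|b_i|\le\eta$, then for $\theta\ge0$*
$$Ee^{\theta\mathcal E(a,b)}\le\exp\big(C\theta\eta^2\log(j+2)+C\theta^2\eta^4(j+1)\big).\tag{3.3}$$

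*Proof.* For $l<r$, let $\zeta_{l,r}$ be the conditional expectation of the sum of the terms with $l\le i<r$, given $b,U_l,U_r$. Put $M=r-l$. Given the endpoints, the rescaled variable $U_{l+i}$ has the Beta$(i,M-i)$ density $q_i$. For $2\le i\le M-2$,
$$q_{i-1}q_{i+1}=\Big(1-\frac1i\Big)\Big(1-\frac1{M-i}\Big)q_i^2 .$$
The inequality of arithmetic and geometric means gives
$$q_{i-1}-2q_i+q_{i+1}\ge-2\Big(\frac1i+\frac1{M-i}\Big)q_i .$$
The left side has integral zero, so its $L_1$ norm is at most $4(1/i+1/(M-i))$.

Now sum by parts, bounding the coefficients with $i\in\{0,1,M-1,M\}$ by $4\eta$. This gives
$$|\zeta_{l,r}|\le C\eta\sum_{i=0}^M\Big(\frac1{i+1}+\frac1{M-i+1}\Big)|b_{l+i}|.$$
Thus $\|\zeta_{l,r}\|_p\le C\eta\log(2M)\max_i\|b_i\|_p$ for $p=2$ and $p=\infty$.

Reveal $b$ first. Then reveal the $U_i$ one at a time, by repeated bisection of the index interval $[0,j+1]$. By the Markov property of order statistics, $\mathcal E(a,b)$ equals $\zeta_{0,j+1}$ plus a sum of martingale differences $\zeta_{l,t}+\zeta_{t,r}-\zeta_{l,r}$. There is one difference for each interval $[l,r]$ bisected at $t$. The sum of $\log^2(2(r-l))$ over these intervals is at most $C(j+1)$. Orthogonality gives (3.2), and the Azuma–Hoeffding bound gives (3.3). ∎

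For $|w|\le1$ we have $0<J(w)\le e^w$ and $\log J(w)=w-w^2/4+O(|w|^3)$. So if $\eta=z\sqrt v\,\|\Delta\|_\infty\le1/2$, then
$$e_j\le\exp\big(C\eta^2\log(j+2)+C\eta^4(j+1)\big).\tag{3.4}$$

**Theorem 3.3 (resolution of the ranks).** *For all large $n$ and all $(P,Q)$, the total variation distance between the laws of the word under $(P,Q)$ and under $H$ is at most*
$$C\big(n^{5/2}\delta^2+n\delta\sqrt{\log n}\big),\qquad\delta=\|F_P-F_Q\|_\infty .$$

*Proof.* We may assume $\delta\le n^{-5/4}$. Take $N=2n$ and $z=4n$, so that $\eta\le Cn\delta\le Cn^{-1/4}$. The exponent in (3.4) is then at most $C(1+j/n)$. By (3.1), $\pi_z([N,\infty))\ge1/2$ for large $n$. Monotonicity of $\nu_N$, Lemma 3.1 and $e^t-1\le te^t$ yield
$$\nu_N-1\le2\sum_j\pi_z(j)(e_j-1)\le C(\eta^2\log n+\eta^4n).$$
For $N$ labelled points, the total variation distance is at most $\frac12\sqrt{\nu_N-1}$.

With a probability that is at least $1/2$ and does not depend on $(P,Q)$, these points include at least $n_1$ and $n_2$ labels of the two kinds. Conditioning on this event and deleting the surplus multiplies the distance by at most two. ∎

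### 3.2 Periodic alternatives

**Theorem 3.4 (LAN).** *Let $m\to\infty$. Consider pairs in standard form for which $\Delta$ has period $1/K$ on $[0,1]$, where $K=K_m$ is an integer and $\liminf Km^{-5/4}>0$. Suppose that*
$$\sqrt2\,v\,m^{5/2}\operatorname{Var}\Delta(U)\to y .$$
*Then the likelihood ratio $\Lambda$ of the Poisson word satisfies, under $H$,*
$$\log\Lambda=y\,\frac V{\sqrt{2m}}-\frac{y^2}2+o_P(1).$$

*Proof.* Put $N=\lfloor m+m^{2/3}\rfloor$ and $z=m+3m^{2/3}$. Since $\|\Delta\|_\infty\le C/K$, we have $\eta=O(m^{-1/4})$.

*Step 1: $e_j\to e^{y^2}$ whenever $j\sim m$.* Divide $[0,1]$ into its $K$ periods. Order the $j$ uniform variables only by the period in which they lie, breaking ties by their original indices. The corresponding values $\tilde a_1,\dots,\tilde a_j$ of $z\sqrt v\,\Delta$ are independent and identically distributed. Their variance $\varsigma^2$ satisfies $j\varsigma^4\to y^2/2$. Put $\tilde a_0=\tilde a_{j+1}=0$, and define $\tilde w_i$ from $\tilde a$ and $\tilde a'$.

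We have $a_i=\tilde a_i$ unless $U_i$ has a neighbour within $1/K$. This has probability at most $2j/K=O(m^{-1/4})$. Write
$$\sum_iw_i-\sum_i\tilde w_i=\mathcal E(a,a'-\tilde a')+\mathcal E(a-\tilde a,\tilde a').$$
By (3.2), the first term has second moment $O(m^{3/4}\eta^4)=o(1)$. Given the unprimed variables, the second term is linear in the independent variables $\tilde a_i'$. Its conditional mean telescopes to $O(\eta^2)$, and its expected conditional variance is $O(m^{3/4}\eta^4)$. In the same way, $E\sum_i|w_i^2-\tilde w_i^2|=O(m^{3/4}\eta^4)$.

The variables $\tilde w_1,\dots,\tilde w_{j-1}$ are centred, $1$-dependent and $O(m^{-1/2})$, with
$$E\tilde w_i^2=4\varsigma^4,\qquad E\tilde w_i\tilde w_{i+1}=\varsigma^4 .$$
The central limit theorem for $1$-dependent arrays gives $\sum_iw_i\Rightarrow N(0,3y^2)$. Chebyshev's inequality gives $\sum_iw_i^2\to2y^2$ in probability. Therefore
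$$\sum_i\log J(w_i)\Rightarrow N(-y^2/2,\,3y^2).$$
The products $\prod_iJ(w_i)$ are uniformly integrable by (3.3) with $\theta=2$. This proves Step 1.

By (3.1) and (3.4), the indices with $|j-z|>m^{2/3}$ contribute $o(1)$ to $\sum_j\pi_z(j)e_j$. Since $\pi_z([N,\infty))\to1$, Lemma 3.1 gives
$$\limsup\nu_N\le e^{y^2}.\tag{3.5}$$

*Step 2: the law of $V$.* We have $|f|_m\le\sqrt v\,m\|\Delta\|_2\to0$. Write $\Delta=\bar\Delta\,1_{[0,1]}+\Delta^\circ$ with $\bar\Delta=E\Delta(U)$. The primitive of $\Delta^\circ$ is $O(K^{-2})$ and vanishes outside $[0,1]$. Hence
$$\|\Delta_2-\Delta^\circ\|_2=O(mK^{-2}+m^{-1/2}K^{-1})=o(m^{-5/4}),$$
so $y_m\to y$. By Theorem 2.3, $V/\sqrt{2m}$ tends to $N(0,1)$ under $H$, and to $N(y,1)$ under the alternatives.

*Step 3: $V$ accounts for the whole second moment.* This way of concluding is familiar from small subgraph conditioning [7]. Let $\Lambda^*$ equal $\Lambda$ on words of length at most $N$, and zero elsewhere. Then $E_H\Lambda^{*2}\le\nu_N$, and the longer words have probability $o(1)$. For
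$$\psi_B=\min\{B,\ \exp(yV/\sqrt{2m}-y^2/2)\},$$
Step 2 and (3.5) give
$$\limsup_{B\to\infty}\,\limsup_{m\to\infty}E_H(\Lambda^*-\psi_B)^2\le e^{y^2}-2e^{y^2}+e^{y^2}=0 .$$
The assertion follows. ∎

In particular, the exponent $5/4$ in Theorem 3.3 cannot be improved.

## 4 Asymptotically maximin testing of invariant functionals

An alternative can raise $k$ in two ways. It can tilt the density, which is seen by $S$. It can also move mass over very short distances towards the peaks of $h$, which is seen by $V$. The following definition measures both effects.

**Definition 4.1 (transport modulus).** Let $\Omega(t)$ be the supremum of $Eh(Z)$ over all joint laws of $(U,Z)$ with $Z\in[0,1]$ and $E(Z-U)^2\le t$. Put
$$\Gamma_n(x,y)=\frac{\sigma x}{\sqrt n}+\Omega\Big(\frac y{\sqrt2\,v\,n^{5/2}}\Big),\qquad\rho_n(\mu)=\max\{\Gamma_n(x,y):\ y\ge0,\ x^2+y^2\le\mu^2\}.$$

The function $\Omega$ is continuous and nondecreasing, with $\Omega(0)=0$. It is concave because joint laws can be mixed. Consequently $\Gamma_n$ and $\rho_n$ are concave.

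We write $h\in C^s$, for $0<s<1$, if $|h(u)-h(w)|\le L|u-w|^s$ for some $L$. In that case $\Omega(t)\le Lt^{s/2}$, and we put
$$r_n=n^{-1/2}+n^{-5s/4}.$$

### 4.1 Attainable power

**Lemma 4.2 (bound for the functional).** *Let $h\in C^s$, $A\ge1$ and $\varepsilon>0$. There is a function $g$ as in Definition 2.1 such that, for all large $m$, every $A$-small pair satisfies*
$$k(P\otimes Q)\le\Gamma_m(x_m,y_m)+\varepsilon r_m .$$

*Proof.* Put $t=\|\Delta_2\|_2^2=O(m^{-5/2})$. If $t=0$ then $P=Q$, so assume $t>0$. Extend $h$ continuously to $\mathbb R$ by constants.

We use the dual form of $\Omega$, as in distributionally robust optimization [1]. Let $\gamma\ge0$ be a supergradient of $\Omega$ at $t$, and put
$$h_\gamma(u)=\sup_w\{h(u+w)-\gamma w^2\}.$$
Let $Z$ be the smallest maximizer in $[0,1]$ of $z\mapsto h(z)-\gamma(z-U)^2$, and let $t^*=E(Z-U)^2$. Then
$$\int_0^1h_\gamma\le\Omega(t^*)-\gamma t^*\le\Omega(t)-\gamma t.\tag{4.1}$$
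The function $h_\gamma\ge h$ has Hölder constant $L$, and $\Omega(t)\to0$. Hence $h_\gamma\to h$ uniformly on $[0,1]$. The convergence is uniform on $\mathbb R$, since $h(1)\le h_\gamma(u)\le h_\gamma(1)$ for $u>1$, and similarly for $u<0$.

The function $F=F_Q+\Delta_2=F_P-\Delta_1$ is uniformly Lipschitz, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Put $G=h_\gamma\circ F$ and $\psi(w)=\min\{\gamma w^2,L|w|^s\}$. Then, pointwise,
$$h(F_Q)\le G+\psi(\Delta_2).$$
We integrate the two terms with respect to $P$. By the chain rule,
$$\int G\,dP=\int_0^1h_\gamma+\int G\Delta_1' .$$
The density of $P$ is $1_{[0,1]}+d\cdot(\Delta_1'+\Delta_2')$, and $\int\psi(\Delta_2)\Delta_2'=0$. Hölder's inequality and (2.2) therefore give
$$\int\psi(\Delta_2)\,dP\le\gamma t+Lt^{s/2}\|\Delta_1'\|_{2/(2-s)}=\gamma t+o(r_m).$$
Together with (4.1), this yields
$$k(P\otimes Q)\le\Omega(t)+\int G\Delta_1'+o(r_m).\tag{4.2}$$

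Let $\eta\in(0,1)$. By mollifying and rescaling $h$, choose $g$ with $\|g\|=\|h\|$, with $\|g-h\|_\infty\le\eta$, and with Hölder constant at most $2L$. Then
$$\int g\Delta_1'=\int g\Delta'+\int g'\Delta_2=\frac{\sigma x_m}{\sqrt m}+O(m^{-5/4}).\tag{4.3}$$
Since $\|\Delta\|_\infty\to0$, the function $\Psi=G-g$ satisfies $\|\Psi\|_\infty\le2\eta$ for large $m$. Its Hölder constant is bounded independently of $\eta$.

Write $\kappa_m*\Psi=\sum_{K\in\mathcal K_m}\Psi_K$. Here $\Psi_K=\kappa_K*\Psi$ for the smallest $K$, and $\Psi_K=(\kappa_K-\kappa_{K/2})*\Psi$ otherwise. Then
$$\|\Psi_K\|_\infty+K^{-1}\|\Psi_K'\|_\infty\le C\min\{\eta,K^{-s}\}.$$
By (2.1) and (2.5),
$$\Big|\int\Psi\Delta_1'\Big|=\Big|\int(\kappa_m*\Psi)\Delta'\Big|\le C\sqrt{\frac Am}\sum_{K\in\mathcal K_m}\min\{\eta,K^{-s}\}\,K^{1/4}\sqrt{\log(eK)} .$$
If $s>1/4$, the sum tends to zero with $\eta$, uniformly in $m$. If $s\le1/4$, the right side is $O(m^{-1/4-s}\log^2m)=o(r_m)$. For small $\eta$, the assertion now follows from (4.2) and (4.3). ∎

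**Theorem 4.3 (attainable power).** *If $h\in C^s$, then for all $\mu,\varepsilon>0$*
$$\liminf_{n\to\infty}\beta_n\big(\rho_n(\mu)+\varepsilon r_n\big)\ge\Phi(\mu-u_{1-\alpha}).$$

*Proof.* The set $\{(x,y):y\ge0,\ \Gamma_n(x,y)>\rho_n(\mu)\}$ is convex and does not meet the disc of radius $\mu$. So some unit vector satisfies $\lambda_{n1}x+\lambda_{n2}y\ge\mu$ on this set.

For $m=m_n\sim n$, concavity of $\Omega$ gives $\Gamma_m=\Gamma_n+o(r_n)$ on bounded sets. Apply Lemma 4.2 with $\varepsilon/2$. For large $n$, every $A$-small pair with $k>\rho_n(\mu)+\varepsilon r_n$ then has $(x_m,y_m)$ in the set above. Theorem 2.4 applies. ∎

### 4.2 Upper bounds for the power

**Lemma 4.4 (tilted periodic alternatives).** *Let $g\ne0$ be constant on each of $B$ equal subintervals of $[0,1]$, with $\int_0^1g=0$. Let $R_n$ be continuous distributions on $[0,1]$ with period $1/K_n$, where $B$ divides $K_n$ and $\liminf K_nn^{-5/4}>0$. Assume that*
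$$\sqrt2\,v\,n^{5/2}\operatorname{Var}\big(F_{R_n}(U)-U\big)\to y.\tag{4.4}$$
*Let $Q$ be uniform, and let $P_n$ have $R_n$-density $1+\theta g/\sqrt n$, where $\theta=x/(\sqrt v\,\|g\|)$. Then level $\alpha$ rank tests have power at most $\Phi(\sqrt{x^2+y^2}-u_{1-\alpha})+o(1)$ at $(P_n,Q)$.*

*Proof.* Compare $(P_n,Q)$ with the element of $H$ that has Lebesgue density $1+(1-d)\theta g/\sqrt n$. The counts of the two samples in the $B$ intervals form two multinomial vectors. Under this null law, their log likelihood ratio tends to $N(-x^2/2,x^2)$, because
$$\theta^2\|g\|^2\big((1-d)d^2+d(1-d)^2\big)=x^2 .$$

Given the counts, the words in the $B$ intervals are independent. After rescaling to $[0,1]$, each comes from the conditional pair, whose distribution functions differ by $BF_{R_n}(u/B)-u$.

Passing to standard form preserves the period of this difference. It also preserves its variance, because $\int\psi(F_P-F_Q)\,d(P-Q)=0$ for all continuous $\psi,P,Q$. So Theorem 3.4 applies to the Poisson word of the conditional pair with intensity $m\sim n/B$. The limiting parameter is $B^{-5/2}B^2y=y/\sqrt B$.

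Take the counts together with $B$ independent such Poisson words, with $m$ slightly enlarged as in Remark 1.4. Deletion and concatenation generate the original word, with error $o(1)$ under both laws. In this product experiment the log likelihood ratio tends to $N(-(x^2+y^2)/2,\ x^2+y^2)$ under the null law. The Neyman–Pearson lemma completes the proof. ∎

We apply the lemma with $g$ equal to the averages of $h$ over the $B$ intervals. Since $R_n$ tends weakly to the uniform law,
$$k(P_n\otimes Q)=\int h\,dR_n+\frac{x\|g\|/\sqrt v+o(1)}{\sqrt n},\tag{4.5}$$
and $\|g\|/\sqrt v\to\sigma$ as $B\to\infty$.

### 4.3 The critical exponent

Let
$$D(K)=\frac1K\sum_{i=1}^K\ \max_{[(i-1)/K,\,i/K]}h$$
be the upper Darboux sum of $h$. It is nonnegative and tends to zero.

**Theorem 4.5 (criterion for uniform optimality).**

1. *For every continuous $h$, property (E) implies $D(K)=o(K^{-2/5})$. If $K^{2/5}D(K)$ is unbounded, then $\liminf_n\beta_n(\vartheta/\sqrt n)=\alpha$ for every $\vartheta>0$.*
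2. *For $h\in C^{2/5}$, property (E) holds if and only if $D(K)=o(K^{-2/5})$. In particular, (E) holds if $h\in C^s$ for some $s>2/5$.*

*Proof.* 1. Suppose that $D(K)>cK^{-2/5}$ for infinitely many $K$. Let $Q$ be uniform. Let $P$ place mass $1/K$ continuously in each of the $K$ intervals, close to a maximum of $h$ there. Then $\|F_P-F_Q\|_\infty\le1/K$ and $k(P\otimes Q)>cK^{-2/5}$.

Take $n=\lceil(\vartheta/c)^2K^{4/5}\rceil$, so that $k(P\otimes Q)>\vartheta/\sqrt n$. Lemma 1.5 and Theorem 3.3 give
$$\liminf_n\beta_n(\vartheta/\sqrt n)\le\alpha+C(\vartheta/c)^5 .$$
This contradicts (E) for small $\vartheta$. If $c$ can be taken arbitrarily large, it gives the second claim.

2. Assume $D(K)=o(K^{-2/5})$. Let $E(Z-U)^2\le\tau^2$, fix $\eta\in(0,1)$, and put $K=\lfloor\eta^2/\tau\rfloor$. The probability that $Z$ lies outside the interval containing $U$ is at most $\eta^2+2K\tau/\eta\le3\eta$. Hölder's inequality gives
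$$Eh(Z)\le D(K)+L\tau^{2/5}(3\eta)^{4/5}.$$
Letting $\tau\to0$ and then $\eta\to0$, we obtain $\Omega(t)=o(t^{1/5})$. Hence $\sqrt n\,\rho_n(\mu)\to\sigma\mu$. Theorem 4.3, with $r_n=2n^{-1/2}$, gives the lower half of (E).

For the upper half, take $R_n$ uniform, $x>\vartheta/\sigma$ and $B$ large. Apply Lemma 1.5, Lemma 4.4 and (4.5), and let $x\downarrow\vartheta/\sigma$. ∎

For the Weierstrass functions
$$h_s(u)=\sum_{j\ge0}2^{-js}\cos(2\pi2^ju),\qquad0<s<1,$$
which belong to $C^s$, the bound of Theorem 4.3 is exact.

**Theorem 4.6 (exact maximin power).** *Let $h=h_s$ and $\mu>0$. For every sequence $\rho_n^*\sim\rho_n(\mu)$,*
$$\lim_{n\to\infty}\beta_n(\rho_n^*)=\Phi(\mu-u_{1-\alpha}).$$
*Moreover, $\rho_n(\mu)\asymp n^{-\min\{1/2,\,5s/4\}}$.*

*Proof.* The law with density $1+\cos(2\pi2^ju)$ can be coupled to $U$ within distance $2^{-j}$. Under this law $h$ has mean $2^{-js}/2$. Thus $\Omega(t)\asymp t^{s/2}$ for $t\le1$.

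It follows that $\rho_n(\mu)\asymp r_n$, and that $\liminf_n\rho_n(\mu)/r_n\to\infty$ as $\mu\to\infty$. By concavity of $\rho_n$,
$$\liminf_n\frac{\rho_n(\mu')-\rho_n(\mu)}{r_n}>0\qquad\text{whenever }\mu'>\mu .$$
In view of Theorem 4.3 and the monotonicity of $\beta_n$, it remains to show that, for all $\mu,\varepsilon>0$,
$$\limsup_n\beta_n\big(\rho_n(\mu)-\varepsilon r_n\big)\le\Phi(\mu-u_{1-\alpha}).\tag{4.6}$$

Let $(x_n^*,y_n^*)$ attain $\rho_n(\mu)$, and put $t_n=y_n^*/(\sqrt2\,v\,n^{5/2})$. Choose $Z$ with
$$E(Z-U)^2\le t_n,\qquad Eh(Z)\ge\Omega(t_n)-o(r_n).$$
Fix $\eta>0$, and let $K$ be the power of two in $[\eta n^{5/4},2\eta n^{5/4})$. Split $h=h^-+h^+$, where $h^-$ contains the frequencies $2^j<K$. Then $h^+$ has period $1/K$, and $h^-$ has Lipschitz constant at most $CK^{1-s}$. Hence
$$|Eh^-(Z)|\le CK^{1-s}\sqrt{t_n}\le C\sqrt\mu\,\eta^{1-s}r_n .$$

Let $R_n$ be the law of $Z+I/K+\Theta$ modulo one. Here $I$ is uniform on $\{0,\dots,K-1\}$, $\Theta$ is uniform on a sufficiently short interval around zero, and the three variables are independent. Then $R_n$ is continuous with period $1/K$, so $\int h^-dR_n=0$. Therefore
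$$\int h\,dR_n\ge\Omega(t_n)-C\sqrt\mu\,\eta^{1-s}r_n-o(r_n).\tag{4.7}$$

For any law $R$ on $[0,1]$, Parseval's identity gives
$$\operatorname{Var}(F_R(U)-U)=\sum_{l\ne0}\frac{|\hat R(l)|^2}{(2\pi l)^2}.$$
Convolution modulo one does not increase this sum. Consequently
$$\operatorname{Var}(F_{R_n}(U)-U)\le\int_0^1(F_Z(u)-u)^2du=\int_0^1(F_Z^{-1}(u)-u)^2du\le t_n .$$
The two integrals are equal because each is the integral of $2|w-u|$ over the region between the graph of $F_Z$ and the diagonal. The last inequality is the optimality of the monotone coupling.

Every subsequence therefore has a further subsequence along which $x_n^*\to x$ and (4.4) holds, with $x^2+y^2\le\mu^2$. Take $\eta$ small and $B$ a large power of two. By (4.5) and (4.7), eventually $k(P_n\otimes Q)>\rho_n(\mu)-\varepsilon r_n$. Lemmas 1.5 and 4.4 give (4.6). ∎

## 5 Applications and examples

We first spell out the three regimes of Theorem 4.6. We then apply Sections 2 and 3 to closeness testing.

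**Example 5.1 (Weierstrass scores).** Let $h=h_s$.

- If $s>2/5$, then $\rho_n(\mu)\sim\sigma\mu/\sqrt n$, and (E) holds.
- If $s=2/5$, then $\liminf_n\sqrt n\,\rho_n(\mu)\ge\sigma\sqrt{\mu^2-y^2}+cy^{1/5}$ for every $y\in[0,\mu]$. For small $y>0$ this exceeds $\sigma\mu$. The rate is still $n^{-1/2}$, but $\limsup_n\beta_n(\vartheta/\sqrt n)<\Phi(\vartheta/\sigma-u_{1-\alpha})$ for every $\vartheta>0$.
- If $s<2/5$, then $\rho_n(\mu)\sim\Omega(\mu/(\sqrt2\,v\,n^{5/2}))$, and $\beta_n(\vartheta/\sqrt n)\to\alpha$ for every $\vartheta>0$. The norm of the canonical gradient disappears from the answer, although $k$ is differentiable at every point of $H$.

**Example 5.2 (dimension of the graph).** The number of grid squares of side $1/K$ needed to cover the graph of $h$ is at most $2K+K^2(D_h(K)+D_{-h}(K))$. Suppose that the graph has upper box dimension greater than $8/5$. By Theorem 4.5, at least one of the score functions $h$ and $-h$ then has $\liminf_n\beta_n(\vartheta/\sqrt n)=\alpha$ for all $\vartheta>0$.

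**Theorem 5.3 (sharp constant for closeness testing).** *Fix $\varepsilon\in(0,2)$, and let $M=M_n$ satisfy*
$$\frac{\sqrt2\,v\,\varepsilon^3\,n^{5/2}}{24\,M^2}\to\mu\in(0,\infty).$$
*Then the maximin power of level $\alpha$ tests of $H$ against $\|P-Q\|_{\mathcal A_M}>\varepsilon$ tends to $\Phi(\mu-u_{1-\alpha})$.*

*Proof.* Consider an $A$-small alternative. Put $w=\varepsilon/(2M)$ and $\psi(t)=\min\{t^2,w^2\}$. By (2.2), $\|\Delta_1'\|_1\to0$. So there is a partition into $M$ intervals on which the increments $\delta_i$ of $\Delta_2$ satisfy $\sum_i|\delta_i|\ge\varepsilon-o(1)$. Since $\int(w^2-t^2)_+dt=\frac43w^3$,
$$\int\psi(\Delta_2)|\Delta_2'|\ge\sum_{i=1}^M\Big(w^2|\delta_i|-\frac43w^3\Big)\ge w^2\Big(\frac\varepsilon3-o(1)\Big).$$

On the other hand, $|\Delta'|$ is at most the density $2\cdot1_{[0,1]}+(2d-1)\Delta'$ of $P+Q$, and $\int\psi(\Delta_2)\Delta_2'=0$. So the left side is at most $2\|\Delta_2\|_2^2+o(w^2)$. Hence
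$$\|\Delta_2\|_2^2\ge(1-o(1))\frac{\varepsilon^3}{24M^2},$$
that is, $y_m\ge\mu-o(1)$. Theorem 2.4 with the vector $(0,1)$ gives the lower bound on the power.

For the upper bound we use the $Q$–$P$–$Q$ pattern of [3]. Let $\varepsilon'\in(\varepsilon,2)$ and $K=\lfloor(M-1)/2\rfloor$, and let $Q$ be uniform. In each of $K$ equal intervals, take the central part of length $\varepsilon'/(2K)$. Concentrate its mass uniformly on a concentric interval of length $o(1/K)$. Call the resulting law $R_n$.

The function $F_{R_n}(u)-u$ has $2K+1\le M$ monotone pieces and total variation $\varepsilon'-o(1)$. So $(R_n,Q)$ is an alternative for large $n$. Furthermore,
$$\operatorname{Var}(F_{R_n}(U)-U)\sim\frac{\varepsilon'}2\cdot\frac13\Big(\frac{\varepsilon'}{4K}\Big)^2\sim\frac{\varepsilon'^3}{24M^2}.$$
Apply Lemma 1.5 and Lemma 4.4 with $x=0$. No tilt is present, so the proof of Lemma 4.4 applies with $B=1$. Finally let $\varepsilon'\downarrow\varepsilon$. ∎

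**Application 5.4 (sample size).** Take equal sample sizes, fixed $\varepsilon\in(0,2)$, and fixed positive error probabilities with $\alpha+\beta<1$. As $M\to\infty$, the smallest sufficient size of each sample is
$$n_1\sim\big(12\,(u_{1-\alpha}+u_{1-\beta})\big)^{2/5}\,M^{4/5}\,\varepsilon^{-6/5}.$$

**Remark 5.5 (comparison with the runs test).** Let $d=1/2$. Then $\sum_i\xi_i\xi_{i+1}$ is the Wald–Wolfowitz runs statistic [11], in the form used in [3]. Up to a bounded term, $V/2$ is the number of runs of length at least two minus the number of runs of length one.

Under $H$ the two statistics are jointly asymptotically normal with correlation $2^{-1/2}$. By Le Cam's third lemma, the runs test has limiting power $\Phi(y/\sqrt2-u_{1-\alpha})$ against the alternatives of Theorem 3.4. Against these alternatives it needs $2^{1/5}$ times as many observations as the optimal test.
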